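\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\avg}{\frac1n\sum_{i=1}^n}
\newcommand{\done}{\hfill$\blacksquare$}

\title{Does the Decoder Matter?\\ A Short Proof of Exact VAE Posterior Collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dai, Wang and Wipf showed that a finite decoder variance suffices for a Gaussian VAE to prefer the fully collapsed solution to any given non-degenerate decoder. Their proof assumes Lipschitz gradients and passes through a succession of surrogate objectives. We obtain the result in a few lines from $\log s\le s-1$ and Hoeffding's lemma, whose two-sentence proof we include. The shorter argument also gives more. No smoothness is needed, and one explicit threshold serves all encoders and decoders at once: the largest squared distance from a training point to the data mean. We also give a short proof, without a Hessian, of their companion result that an arbitrarily small soft-threshold nonlinearity creates a collapsed local minimum.
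\end{abstract}

\section{Introduction}

A variational autoencoder (VAE) \cite{kingma,rezende} explains data $x_1,\dots,x_n\in\mathbb{R}^d$ through a latent variable $z\in\mathbb{R}^\kappa$. In the Gaussian model the prior, the decoder, and the encoder at the $i$-th point are
\[
p(z)=\calN(z\,|\,0,I),\qquad p_\theta(x|z)=\calN(x\,|\,\mu_x(z),\gamma I),\qquad q_i(z)=\calN(z\,|\,\mu_i,\Sigma_i),
\]
where $\gamma>0$, $\Sigma_i=\operatorname{diag}[\sigma_i]^2$, and $\sigma_i$ has positive entries. We let the decoder mean $\mu_x$ be any measurable function, and we leave the moments $\mu_i,\sigma_i$ free, so every network architecture is covered. Training minimizes
\begin{equation}\label{eq:energy}
\calL=\frac{D}{\gamma}+d\log\gamma+K,
\end{equation}
with reconstruction error and KL penalty
\begin{align*}
D&=\avg\E_{q_i}\|x_i-\mu_x(z)\|^2,\\
K&=\frac2n\sum_{i=1}^n\E_{q_i}\log\frac{q_i}{p}
=\avg\Big[\|\mu_i\|^2+\sum_{j=1}^\kappa\big(\sigma_{ij}^2-1-\log\sigma_{ij}^2\big)\Big].
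\end{align*}
This is the energy of Dai, Wang and Wipf \cite[eq.~(4)]{dai} minus the constant $\kappa$. Note that $K\ge0$, with equality exactly when $q_i=p$ for all $i$.

Let $\bar x$ be the data mean, and put
\[
V=\avg\|x_i-\bar x\|^2,\qquad R=\max_i\|x_i-\bar x\|.
\]
The \emph{trivial solution} has $\mu_x=\bar x$ almost everywhere and $q_i=p$ for all $i$. Its posterior is fully collapsed, and its energy is
\[
\calL_0(\gamma)=\frac V\gamma+d\log\gamma .
\]
The theory in \cite{dai} rests on two propositions about this solution. We reprove both, keeping the numbering of the arXiv version.
\begin{itemize}[leftmargin=*]
\item Section~\ref{sec:soft} treats the soft-threshold decoder. A reflection and a completed square show that the trivial solution is a strict local minimum for every nonconstant data set.
\item Section~\ref{sec:deep} treats the main result, which concerns arbitrary decoders. As soon as $\gamma>R^2$, the trivial solution has lower energy than every other encoder/decoder pair. The whole proof is Appendix~\ref{app:main}, which can be read on its own.
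\end{itemize}
Before that, Section~\ref{sec:related} records where the ingredients come from, and Section~\ref{sec:readings} fixes the quantifiers in the main claim.

\section{Recent Work and the Origins of the Argument}\label{sec:related}

The proof of the main result in \cite{dai} extracts a latent scale $w$ from the decoder and bounds the data term by a quadratic, using Lipschitz gradients. It refines this bound piecewise, replaces the refinement by a further piecewise surrogate, minimizes out the encoder moments, and finally determines the sign of a derivative in $w^2$. None of these steps is needed below.

We know of no other proof of that proposition. The sharper thresholds in the VAE literature are restricted either to linear models or to a neighborhood of the collapsed point. Linear models can be solved explicitly, and collapse is then governed by the spectrum of the data \cite{lucas,wang,dang}. For nonlinear decoders, Li et al.~\cite{li25} use a stability analysis to locate a transition at the top eigenvalue $\lambda_{\max}$ of the data covariance, and Li~\cite{li26} extends this local theory to partial collapse. Doutsas and Figliuzzi~\cite{doutsas} obtain local thresholds for affine decoders with general priors and likelihoods. These analyses do not compare the trivial solution with an arbitrary, possibly distant, decoder.

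The tools we use for that comparison are classical. The exponential moment bound is a form of Hoeffding's lemma \cite{hoeffding}. Certifying a mixture by checking that an averaged likelihood ratio never exceeds one is Lindsay's gradient criterion \cite{lindsay}, which we apply to a point mass. The same test is the optimality condition of rate--distortion theory \cite{berger}; see \cite{alemi} for the rate--distortion view of VAEs and \cite{bregman} for recent work on the transition at zero rate. Trading a sub-Gaussian bound against a KL divergence is also standard in transportation inequalities \cite{bobkov} and generalization bounds \cite{xu}. Our contribution is the observation that this reasoning settles the proposition of \cite{dai} directly. No cited result is used without proof.

\section{Three Readings of the Collapse Claim}\label{sec:readings}

The claim that the trivial solution wins at some finite variance $\gamma'$ grows stronger as $\gamma'$ is allowed to depend on less.
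\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \emph{$\gamma'$ depends on the decoder and the encoder.} This says little: for a frozen pair with $K>0$ and $D<\infty$, we have $\calL-\calL_0\to K$ as $\gamma\to\infty$.
\item \emph{$\gamma'$ depends on the decoder but not the encoder.} The encoder may now adapt to $\gamma$. This is how we read \cite{dai}, where the statement fixes only the decoder and the proof minimizes over the encoder.
\item \emph{$\gamma'$ depends only on the data.} The decoder may now adapt as well, for instance through the rescaling $\mu_x(wz)$ considered in \cite{dai}. This version guarantees that the optimum itself collapses exactly at a finite variance.
\end{enumerate}
We prove (iii), which implies the other two.

\section{The Soft-Threshold Case}\label{sec:soft}

We begin with the nearly affine decoder studied in \cite{dai},
\begin{equation}\label{eq:soft}
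\mu_x(z)=\pi_\alpha(Wz)+b,\qquad \pi_\alpha(s)=\operatorname{sign}(s)\,(|s|-\alpha)_+,
\end{equation}
where $\pi_\alpha$ acts coordinatewise. The free parameters are $W$, $b$, $\gamma$ and all $\mu_i,\sigma_i$. At the point
\begin{equation}\label{eq:point}
W=0,\qquad b=\bar x,\qquad \gamma=\bar\gamma:=V/d,\qquad \mu_i=0,\qquad \sigma_i=\mathbf 1,
\end{equation}
we have $q_i=p$ and $p_\theta(x)=\calN(x\,|\,\bar x,\bar\gamma I)$. Proofs of both propositions are in the appendices.

\begin{proposition}\label{prop:local}
Fix $\alpha>0$ and $\kappa\ge1$, and use the decoder \eqref{eq:soft}.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For the two data points $\pm\mathbf 1\in\mathbb{R}^d$ with $d\ge2$, we have $\inf\calL=-\infty$, and $D\to0$ along every minimizing sequence.
\item For every data set with $V>0$, the point \eqref{eq:point} is a strict local minimum of $\calL$ in all parameters jointly.
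\end{enumerate}
\end{proposition}

Together the two parts give \cite[Proposition~1]{dai}: for every $\alpha>0$ there are data for which a bad collapsed local minimum coexists with a global optimum that reconstructs perfectly. As in the original proof, the global optimum is reached in the limit $\gamma\to0$.

The idea behind (b) is that near \eqref{eq:point}, moving $\mu_i$ improves the reconstruction by at most $O(\|W\|^2\|\mu_i\|^2)$, while the KL term charges $\|\mu_i\|^2$. This comparison controls all parameters at once.\footnote{The argument in \cite{dai} computes a Hessian whose $W$ block vanishes, and then varies $W$ alone. In general those two checks do not imply local minimality. Peano's example $(m-w^2)(m-2w^2)$ passes both at the origin but is negative along $m=\frac32w^2$. Appendix~\ref{app:local} supplies the joint estimate.}

\section{Extending to Arbitrary Decoders}\label{sec:deep}

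\subsection{From Bounded Data to Exact Collapse}

Let $f_i(\mu_i,\sigma_i)=\E_{q_i}\|x_i-\mu_x(z)\|^2$. In \cite{dai}, a VAE is \emph{well-behaved} if these functions have Lipschitz gradients, and a decoder is \emph{non-degenerate} if $\nabla_{\sigma_i}f_i\ge c$ for some $c>0$. Their Proposition~2 asserts that under these two conditions the trivial solution has lower cost at some $\gamma'<\infty$. We prove the following.

\begin{proposition}\label{prop:main}
Let $\gamma>R^2$. Then $\calL\ge\calL_0(\gamma)$ for every decoder and every encoder, and equality holds only at the trivial solution.
\end{proposition}

A decoder equal to $\bar x$ almost everywhere makes each $f_i$ constant, so it cannot be non-degenerate. Hence every non-degenerate decoder, paired with any encoder, costs strictly more than the trivial solution. This is \cite[Proposition~2]{dai}, with any $\gamma'>R^2$ and without the Lipschitz assumption.

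The reason is that when $\gamma>R^2$, no Gaussian $\calN(m,\gamma I)$ has an average likelihood ratio above one against $\calN(\bar x,\gamma I)$ on the data. A decoder can only mix such Gaussians, and the variational bound can only add to the cost.

\subsection{Practical Implications}

At a fixed $\gamma>R^2$, no increase in depth or width prevents collapse of the global optimum, provided the networks can represent the trivial solution. If the KL term carries a weight $\beta>0$, the condition becomes $\beta\gamma>R^2$.

Appendix~\ref{app:examples} gives two examples that limit how far the threshold can be lowered. For two-point data, an affine decoder beats the trivial solution at every $\gamma<R^2$, so no smaller function of $R$ works. For data with an outlier, a nonlinear decoder can beat it at an arbitrarily large multiple of $\lambda_{\max}$. The local threshold of \cite{li25} therefore cannot replace $R^2$ in Proposition~\ref{prop:main}.

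\section{Discussion}

Exact collapse at finite variance follows from the boundedness of the data and the Gaussian form of the likelihood. The decoder enters the proof only through its value at each $z$, which is why its regularity is irrelevant.

Like the original proposition, Proposition~\ref{prop:main} compares energies at a common value of $\gamma$. It does not say that a learned variance reaches the threshold (note that $R^2\ge d\bar\gamma$), and a particular decoder may lose to the trivial solution much earlier. We have not addressed the empirical findings of \cite{dai} on depth or their informal remarks on partial collapse.

\appendix

\section{Proof of Proposition \ref{prop:local}}\label{app:local}

\subsection{Suboptimality of \eqref{eq:point}}

Let $W$ have first column $\mathbf 1$ and all other columns zero. Take $b=0$ and $\gamma=\delta^2$, and encode $\pm\mathbf 1$ with mean $\pm(1+\alpha,0,\dots,0)$ and standard deviations $(\delta,1,\dots,1)$. Since $\pi_\alpha$ is $1$-Lipschitz and $\pi_\alpha(\pm(1+\alpha))=\pm1$, we have $D\le d\delta^2$. Thus
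\[
\calL\le d+(1+\alpha)^2+\delta^2-1+(d-1)\log\delta^2\longrightarrow-\infty\qquad(\delta\to0).
\]
For any parameters with $D>0$, dropping $K$ and minimizing \eqref{eq:energy} over $\gamma$ gives $\calL\ge d+d\log(D/d)$. So $\calL\to-\infty$ forces $D\to0$. This proves (a).

\subsection{Local Optimality of \eqref{eq:point}}

Put $g(z)=\pi_\alpha(Wz)$ and $r_i=x_i-b$, and define
\[
\tau_i(z)=\tanh\!\big(\mu_i^\top\Sigma_i^{-1}z\big)\,\mathbf 1_{\{g(z)\ne0\}} .
\]
(The first factor is the familiar posterior mean of a sign observed in Gaussian noise.) Because $q_i(z)/q_i(-z)=\exp(2\mu_i^\top\Sigma_i^{-1}z)$, we have
\[
g(z)\,[q_i(z)-q_i(-z)]=\tau_i(z)g(z)\,[q_i(z)+q_i(-z)].
\]
As $g$ is odd and $\tau_ig$ is even, integration gives $\E_{q_i}g=\E_{q_i}[\tau_ig]$. Completing the square,
\begin{equation}\label{eq:square}
\E_{q_i}\|r_i-g\|^2=\|r_i\|^2-\|r_i\|^2\,\E_{q_i}\tau_i^2+\E_{q_i}\|g-\tau_ir_i\|^2 .
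\end{equation}

Now $g(z)\ne0$ requires $\|W\|\,\|z\|/\alpha>1$, and $|\tanh s|\le|s|$. Therefore
\[
|\tau_i(z)|\le\alpha^{-1}\|W\|\,\|\Sigma_i^{-1}\|\,\|\mu_i\|\,\|z\|^2 .
\]
Near \eqref{eq:point}, the quantities $1/\gamma$, $\|r_i\|$, $\|\Sigma_i^{-1}\|$ and $\E_{q_i}\|z\|^4$ are bounded while $\|W\|$ is small. So on some neighborhood, $\gamma^{-1}\|r_i\|^2\,\E_{q_i}\tau_i^2\le\frac12\|\mu_i\|^2$ for all $i$. Substituting \eqref{eq:square} into \eqref{eq:energy}, we obtain there
\begin{align*}
\calL\ \ge\ &\Big[\frac{V+\|b-\bar x\|^2}{\gamma}+d\log\gamma\Big]\\
&+\avg\Big[\frac{\|\mu_i\|^2}{2}+\sum_{j=1}^\kappa\big(\sigma_{ij}^2-1-\log\sigma_{ij}^2\big)+\frac1\gamma\,\E_{q_i}\|g-\tau_ir_i\|^2\Big].
\end{align*}
The first bracket is uniquely minimized at $b=\bar x$, $\gamma=\bar\gamma$, where it equals the energy of \eqref{eq:point}. The remaining terms are nonnegative. If they all vanish, then $\mu_i=0$ and $\sigma_i=\mathbf 1$, so $\tau_i=0$, and so $g=0$ almost everywhere. This forces $W=0$, since a nonzero row $w^\top$ has $|w^\top z|>\alpha$ with positive probability. This proves (b). \done

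\section{Proof of Proposition \ref{prop:main}}\label{app:main}

Put $y_i=x_i-\bar x$. For every $v\in\mathbb{R}^d$ we have Hoeffding's bound
\begin{equation}\label{eq:hoeffding}
\avg e^{y_i^\top v}\le e^{R^2\|v\|^2/2}.
\end{equation}
Indeed, $h(s)=\log\big(\frac1n\sum_ie^{s\,y_i^\top v}\big)$ satisfies $h(0)=h'(0)=0$, because $\sum_iy_i=0$. Its second derivative is the variance of the numbers $y_i^\top v$ under weights proportional to $e^{s\,y_i^\top v}$, so $h''\le R^2\|v\|^2$ and $h(1)\le R^2\|v\|^2/2$.

We may assume $D<\infty$. Let $u(z)=\mu_x(z)-\bar x$ and
\[
t_i(z)=\frac{\|y_i\|^2-\|y_i-u(z)\|^2}{2\gamma}=\frac{y_i^\top u(z)}{\gamma}-\frac{\|u(z)\|^2}{2\gamma}.
\]
Using the definition \eqref{eq:energy}, then $\log s\le s-1$, and then \eqref{eq:hoeffding} with $v=u(z)/\gamma$,
\begin{align*}
\frac{\calL_0(\gamma)-\calL}{2}
=\avg\E_{q_i}\log\frac{p\,e^{t_i}}{q_i}
&\le\E_p\Big[\avg e^{t_i}\Big]-1\\
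&\le\E_p\exp\Big(-\frac{\gamma-R^2}{2\gamma^2}\,\|u\|^2\Big)-1 .
\end{align*}
Since $\gamma>R^2$, the right side is negative unless $u=0$ almost everywhere. In that remaining case $\calL-\calL_0(\gamma)=K$, which is positive unless $q_i=p$ for all $i$. \done

\section{Two Examples Below the Threshold}\label{app:examples}

Neither proof depends on these examples. Both have $d=\kappa=1$.

\paragraph{Two points.} Take the data $\pm R$ and $0<\gamma<R^2$. Put $\rho=\gamma/R^2$ and $m=\sqrt{1-\rho}$, and use the decoder $\mu_x(z)=Rmz$ with encoders $\calN(\pm m,\rho)$. Then $D=R^2[(1-m^2)^2+m^2\rho]=\gamma$ and $K=\log(1/\rho)$. Hence
\[
\calL-\calL_0(\gamma)=1+\log(1/\rho)-1/\rho<0 .
\]

\paragraph{One outlier.} Take $n\ge3$, $x_1=1$ and $x_2=\dots=x_n=0$, so that $\lambda_{\max}=V=(n-1)/n^2$. Put $A=4\sqrt{\log n}$, and use $\mu_x(z)=\mathbf 1_{\{z>A/2\}}$ with $q_1=\calN(A,1)$ and $q_i=p$ for $i\ge2$. Then $D=\Pr[\calN(0,1)>A/2]\le e^{-A^2/8}=n^{-2}$ and $K=16(\log n)/n$. Hence $\calL<\calL_0(\gamma)$ whenever
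\[
\gamma<\frac{n-2}{16\,n\log n},
\]
and the ratio of this bound to $\lambda_{\max}$ tends to infinity with $n$. By dominated convergence, the strict inequality persists when the step is replaced by a sufficiently steep sigmoid.

\end{document}
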